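\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{a4wide}

\journal{arXiv}

\newcommand{\prob}{\text{Prob}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Estimator consistency beyond discrete estimation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Brand and Hendrey proved that, for an estimation problem with countably many parameter values, three properties coincide: convergence of the likelihood ratios, existence of a consistent estimator, and existence of a strongly consistent estimator. We extend their theorem to arbitrary metric parameter spaces, provided that the observations are stationary and strongly mixing. We need no mixing rate, no compactness and no regularity in the parameter. Convergence of the likelihood ratios is replaced by a pairwise condition that reduces to it in the countable case. We show further that one fixed transformation makes every consistent estimator strongly consistent, at the price of a factor $(\log n)^\gamma$ in sample size for any chosen $\gamma>0$, and that no method achieves a factor $(\log n)^{o(1)}$. Neither stationarity nor strong mixing can be dropped.
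\end{abstract}
\end{frontmatter}

\section{Introduction}\label{S:intro}
Which estimation problems can be solved consistently, and when can convergence in probability be upgraded to almost sure convergence? For independent and identically distributed (i.i.d.) observations, the classic source is Le Cam and Schwartz \cite{LeCamSchwartz}. Topological criteria for tests are given in \cite{DemboPeres}, and Ermakov \cite{Ermakov} shows that a consistent test can be replaced by a strongly consistent one. For dependent observations, the difficulty was identified by Simons \cite{Simons}: a consistent estimator converges almost surely along a subsequence, but the subsequence depends on the unknown parameter. Blackwell \cite{Blackwell} showed that this obstacle cannot be removed in general. Mauldin, Preiss and von Weizs\"acker \cite{MPW} obtained strongly consistent estimators when the parameter space is $\sigma$-compact, the model is continuous, and mutually singular priors give mutually singular mixtures. For stationary ergodic observations, conditions for testability are given in \cite{Nobel,Ryabko}, and Yao \cite{Yao} recently constructed two hypotheses that have a consistent test but no strongly consistent one.

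Our starting point is the main result of Brand and Hendrey \cite[Theorem 3.11 and Lemma 3.14]{BH}. It states that, when the parameter space and the set of values of each observation are countable, a problem has a consistent estimator if and only if it has a strongly consistent one, if and only if it has \emph{convergent likelihood ratios} (equivalently, a consistent posterior).

In this paper we remove the countability of the parameter space for \emph{mixing} problems, in which the observations are stationary and strongly mixing under each parameter value. These include all i.i.d.\ problems, and all families of stationary, irreducible, aperiodic, countable-state Markov chains and of hidden Markov models on such chains. Mixing may be arbitrarily slow and need not be uniform in the parameter. Unlike \cite{MPW}, where non-stationary observations are allowed, we impose no condition on the metric parameter space or on the way in which it indexes the distributions.

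Our results are the following.
\begin{enumerate}
\item For every problem that is discrete or mixing, the existence of a consistent estimator, the existence of a strongly consistent estimator, and a pairwise property that we call \emph{tame likelihood ratios} are equivalent (Theorem~\ref{T:main}). The discrete case is the theorem of \cite{BH}.
\item On mixing problems, the \emph{block median} of a consistent estimator is strongly consistent. An error of order $n^{-1/2}$ in probability becomes an almost sure error of order $n^{-1/2}(\log n)^{\gamma/2}$, for any chosen $\gamma>0$ (Theorem~\ref{T:median}).
\item This loss is optimal: whatever estimator is used, the power of $\log n$ cannot be replaced by any prescribed factor $(\log n)^{o(1)}$ (Theorem~\ref{T:optimal}).
\item The equivalence fails for independent, non-stationary observations, and for stationary observations that are mixing only in the sense of ergodic theory (Theorem~\ref{T:fail}).
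\end{enumerate}
The last item adapts constructions of \cite{Blackwell,Yao} and is included to mark the limits of the first. Of the two forms of Brand and Hendrey's criterion, it is the frequentist one that we extend. We make no claim about posteriors on uncountable parameter spaces.

Section~\ref{S:def} fixes terminology. Section~\ref{S:tame} introduces tame likelihood ratios and shows that they are necessary for consistency. Section~\ref{S:law} proves the law of large numbers on which our positive results rest, and Section~\ref{S:main} deduces the main theorem. Section~\ref{S:cost} determines the cost of strong consistency, and Section~\ref{S:fail} treats problems that are not mixing.

\section{Definitions}\label{S:def}
\subsection{Estimation Problems}
As in \cite{BH}, each observation takes countably many values. No prior will be needed.

\begin{defi}
An \emph{estimation problem} is a tuple $T=\langle X,\Theta,(P_\theta)_{\theta\in\Theta}\rangle$, where $X$ is a countable set, $\Theta$ is a non-empty metric space with metric $d$, and the $P_\theta$ are distinct probability distributions for a sequence $\bx=(\bx_t)_{t\in\setN}$ of elements of $X$. The problem is \emph{discrete} if $\Theta$ is countable.
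\end{defi}

We write $x_{m:n}$ for $(x_m,\ldots,x_n)$ and $P_\theta^{(1:n)}$ for the distribution of $\bx_{1:n}$ under $P_\theta$. Intervals of time consist of integers.

\subsection{Estimators and Consistency}
\begin{defi}
An \emph{estimator} is a sequence of functions $\hat\theta_n:X^n\to\Theta$. It is \emph{consistent} if, for every $\theta$, $d(\hat\theta_n(\bx_{1:n}),\theta)\to0$ in $P_\theta$-probability. It is \emph{strongly consistent} if, for every $\theta$, this convergence holds $P_\theta$-almost surely.
\end{defi}

The argument $\bx_{1:n}$ will usually be omitted. Since $X^n$ is countable, no questions of measurability arise.

\subsection{Mixing}
For $\sigma$-algebras $\mathscr{A}$ and $\mathscr{B}$ on a probability space, let
\[
\alpha(\mathscr{A},\mathscr{B})\defeq\sup_{A\in\mathscr{A},\,B\in\mathscr{B}}|\prob(A\cap B)-\prob(A)\prob(B)|,
\]
and let $\rho(\mathscr{A},\mathscr{B})$ be the supremum of the correlations between an $\mathscr{A}$-measurable and a $\mathscr{B}$-measurable square integrable variable. We extend every stationary process to all times $t\in\setZ$, and put
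\[
\alpha(g)\defeq\alpha\big(\sigma(\bx_t:t\le0),\,\sigma(\bx_t:t>g)\big),\qquad g\ge0.
\]

\begin{defi}
A stationary process is \emph{strongly mixing} if $\alpha(g)\to0$ as $g\to\infty$. An estimation problem is \emph{mixing} if $\bx$ is stationary and strongly mixing under every $P_\theta$.
\end{defi}

We use the following standard facts.

\begin{lemma}[{\cite{Ibragimov62}, \cite[Sections 1.1, 2.5, 3.1 and 5]{Bradley05}}]\label{L:facts}\
\begin{enumerate}
\item[(a)] $\alpha(\mathscr{A},\mathscr{B})\le\rho(\mathscr{A},\mathscr{B})$, and $|\Cov(F,G)|\le4\alpha(\mathscr{A},\mathscr{B})\|F\|_\infty\|G\|_\infty$ for $F\in L^\infty(\mathscr{A})$ and $G\in L^\infty(\mathscr{B})$.
\item[(b)] If the $\sigma$-algebras $\mathscr{A}_j\vee\mathscr{B}_j$, $j\in\setN$, are independent, then
\[
\alpha\Big(\bigvee_j\mathscr{A}_j,\bigvee_j\mathscr{B}_j\Big)\le\sum_j\alpha(\mathscr{A}_j,\mathscr{B}_j),\qquad
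\rho\Big(\bigvee_j\mathscr{A}_j,\bigvee_j\mathscr{B}_j\Big)=\sup_j\rho(\mathscr{A}_j,\mathscr{B}_j).
\]
\item[(c)] A stationary, strongly mixing process is ergodic. A stationary, irreducible, aperiodic Markov chain with countably many states is strongly mixing.
\end{enumerate}
\end{lemma}

\section{Tame Likelihood Ratios}\label{S:tame}
This section defines our criterion and compares it with that of \cite{BH}. The two agree on discrete problems, and ours is necessary for consistency on every problem. An example then shows that the original criterion is not sufficient once $\Theta$ is uncountable.

The likelihood ratio
\[
\Lambda_n(\theta',\theta)\defeq\frac{P^{(1:n)}_{\theta'}(\bx_{1:n})}{P^{(1:n)}_{\theta}(\bx_{1:n})}
\]
is defined $P_\theta$-almost surely. Following \cite{BH}, a problem has \emph{convergent likelihood ratios} if $\Lambda_n(\theta',\theta)\to0$ $P_\theta$-almost surely whenever $\theta'\ne\theta$.

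\begin{defi}\label{D:tame}
An estimation problem has \emph{tame likelihood ratios} if for every $\epsilon\in(0,1)$ there is a function $N:\Theta\to\setN$ such that
\begin{equation}\label{E:tame}
P_\theta\big(\Lambda_n(\theta',\theta)>\epsilon\big)\le\epsilon
\end{equation}
whenever $d(\theta,\theta')\ge\epsilon$ and $n\ge\max(N(\theta),N(\theta'))$.
\end{defi}

Thus two distant parameter values may take arbitrarily long to tell apart, but the delay must be attributable to one of them. The definition involves only pairs of parameter values, with no mixtures and no suprema of likelihoods. The increasing sets $\{\theta:N(\theta)\le m\}$ play the role of the nested sets in the i.i.d.\ criteria of \cite{LeCamSchwartz,Ermakov}.

\begin{lemma}\label{L:discrete}
A problem with tame likelihood ratios has convergent likelihood ratios. For discrete problems the converse also holds.
\end{lemma}

\begin{proof}
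Under $P_\theta$, the sequence $\Lambda_n(\theta',\theta)$ is a non-negative supermartingale, so it has an almost sure limit. It therefore tends to $0$ almost surely if and only if it does so in probability. Tameness gives convergence in probability, because \eqref{E:tame} applies to every $\epsilon<\min(1,d(\theta,\theta'))$.

Conversely, let $\Theta=\{\theta_1,\theta_2,\ldots\}$ and suppose that the likelihood ratios converge. Given $\epsilon$, choose $N(\theta_j)$ so that \eqref{E:tame} holds for all $n\ge N(\theta_j)$ and for each of the finitely many ordered pairs of distinct values among $\theta_1,\ldots,\theta_j$.
\end{proof}

\begin{lemma}\label{L:necessary}
Every problem with a consistent estimator has tame likelihood ratios.
\end{lemma}

\begin{proof}
For any event $A$ determined by $\bx_{1:n}$, Markov's inequality gives
\begin{equation}\label{E:event}
P_\theta\big(\Lambda_n(\theta',\theta)>\epsilon\big)\le P_\theta(A^c)+P_{\theta'}(A)/\epsilon.
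\end{equation}
Choose $N(\theta)$ so that $P_\theta(d(\hat\theta_n,\theta)\ge\epsilon/2)\le\epsilon^2/2$ for all $n\ge N(\theta)$. Let $d(\theta,\theta')\ge\epsilon$ and $n\ge\max(N(\theta),N(\theta'))$, and take $A=\{d(\hat\theta_n,\theta)<\epsilon/2\}$. Both $P_\theta(A^c)$ and $P_{\theta'}(A)$ are at most $\epsilon^2/2$, so \eqref{E:event} implies \eqref{E:tame}.
\end{proof}

\begin{lemma}
Some i.i.d.\ problem has convergent likelihood ratios but no consistent estimator.
\end{lemma}

\begin{proof}
On $\Theta=(0,1)$, let $p(\theta)$ be $\theta$ for irrational $\theta$ and $1-\theta$ for rational $\theta$. Let the observations be i.i.d.\ Bernoulli with parameter $p(\theta)$. Since $p$ is one-to-one, the likelihood ratios converge by the strong law of large numbers. The expectation of $\hat\theta_n$ is a polynomial in the Bernoulli parameter. If $\hat\theta$ were consistent, these polynomials would converge pointwise to $p^{-1}=p$, which is continuous only at $1/2$. By Baire's theorem, however, a pointwise limit of continuous functions on an interval has a dense set of continuity points.
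\end{proof}

\section{A Strong Law Without Mixing Rates}\label{S:law}
To build estimators we need to learn the probabilities of longer and longer blocks, on a schedule that does not depend on $\theta$. Without a mixing rate, the probabilities of large errors need not be summable along any such schedule. We therefore first isolate a sparse random set of times, outside which the past and the future are almost uncorrelated. We then show that the error has good moments once a penalty for these times is subtracted. The penalty itself is controlled by the ergodic theorem.

Throughout this section $\bx$ is stationary and strongly mixing.

\subsection{Exceptional Times}
That strong mixing gives small correlations outside small sets was shown by Bradley \cite{Bradley90}. We need a weighted form of this fact, which we derive from Grothendieck's theorem, much as is done for random matrices in \cite{LLV}. The idea of controlling exceptional times by the ergodic theorem comes from the work of Marton and Shields on weak Bernoulli processes (see \cite[Section III.2]{Shields}).

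\begin{lemma}[Grothendieck's theorem, {\cite[Theorem 2.1]{Pisier}}]\label{L:GT}
If $\varphi$ is a bounded real bilinear form on $C(K)\times C(K')$, with $K$ and $K'$ compact Hausdorff spaces, then there are probability measures $\lambda$ on $K$ and $\lambda'$ on $K'$ such that $|\varphi(F,G)|\le2\|\varphi\|\,\|F\|_{L^2(\lambda)}\|G\|_{L^2(\lambda')}$ for all $F$ and $G$.
\end{lemma}

\begin{lemma}\label{L:weights}
For any $\sigma$-algebras $\mathscr{A}$ and $\mathscr{B}$ there are non-negative $u\in L^1(\mathscr{A})$ and $v\in L^1(\mathscr{B})$, each with expectation at most $1$, such that for all $F\in L^\infty(\mathscr{A})$ and $G\in L^\infty(\mathscr{B})$,
\[
|\Cov(F,G)|\le8\alpha(\mathscr{A},\mathscr{B})\,E(uF^2)^{1/2}E(vG^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Each $L^\infty$ space is isometrically isomorphic, as an algebra, to a space $C(K)$. By Lemmas~\ref{L:facts}(a) and~\ref{L:GT}, there are positive linear functionals $\lambda$ and $\lambda'$ of norm $1$ with
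\begin{equation}\label{E:functionals}
|\Cov(F,G)|\le8\alpha(\mathscr{A},\mathscr{B})\,\lambda(F^2)^{1/2}\lambda'(G^2)^{1/2}.
\end{equation}
The Yosida--Hewitt decomposition \cite{YH} writes $\lambda(F)=E(uF)+\lambda_0(F)$. Here $u\ge0$, and $\lambda_0$ is a positive functional for which there are $A_i\in\mathscr{A}$ with $\prob(A_i)\to1$ and $\lambda_0(\ind_{A_i})=0$. In particular, $E(u)\le1$ and $\lambda(F^2\ind_{A_i})\le E(uF^2)$. Obtain $v$ and $B_i$ from $\lambda'$ in the same way. Now apply \eqref{E:functionals} to $F\ind_{A_i}$ and $G\ind_{B_i}$, and let $i\to\infty$.
\end{proof}

\begin{lemma}\label{L:bad}
Fix $g\in\setN$ and $M>0$. There is a rule, commuting with time shifts, that assigns to each finite interval $I$ a set $B(I)\subseteq I$ determined by the observations in $I$, with the following properties.
\begin{enumerate}
\item[(a)] If $I\subseteq I'$, then $B(I)\subseteq B(I')$.
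\item[(b)] Almost surely, $\limsup_{n\to\infty}|B([1,n])|/n\le2/M$.
\item[(c)] If $1\le t<n-g$, and $F$ and $G$ are bounded non-negative functions of $\bx_{1:t}$ and $\bx_{t+g+1:n}$ respectively, then
\[
E\big(FG\,\ind_{\{t\notin B([1,n])\}}\big)\le E(F)E(G)+8M\alpha(g)\|F\|_2\|G\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:weights} to the two $\sigma$-algebras defining $\alpha(g)$. Choose functions $u_m$ and $v_m$ on $X^m$ with
\[
u_m(\bx_{1-m:0})=E(u\,|\,\bx_{1-m:0}),\qquad v_m(\bx_{g+1:g+m})=E(v\,|\,\bx_{g+1:g+m}).
\]
Place $t\in I$ in $B(I)$ if $u_m(\bx_{t-m+1:t})>M$ for some $m$ with $[t-m+1,t]\subseteq I$, or if $v_m(\bx_{t+g+1:t+g+m})>M$ for some $m$ with $[t+g+1,t+g+m]\subseteq I$. Property (a) is immediate.

The two displayed sequences are non-negative martingales in $m$. By Doob's maximal inequality, the event that either of them ever exceeds $M$ has probability at most $2/M$. If $t\in B([1,n])$, then the shift of this event by $t$ occurs, so (b) follows from the ergodic theorem.

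For (c), let $F'=F\ind_{\{u_t(\bx_{1:t})\le M\}}$ and $G'=G\ind_{\{v_{n-t-g}(\bx_{t+g+1:n})\le M\}}$. The left-hand side of (c) is at most $E(F'G')\le E(F)E(G)+\Cov(F',G')$. After shifting time $t$ to $0$, conditioning gives $E(uF'^2)\le ME(F^2)$ and $E(vG'^2)\le ME(G^2)$. Lemma~\ref{L:weights} now bounds the covariance as required.
\end{proof}

\subsection{Block Averages}
For $f:X^k\to[0,1]$ and a finite interval $I$, define
\[
S_f(I)\defeq\sum_{t:\,[t,t+k-1]\subseteq I}f(\bx_{t:t+k-1}),\qquad\mu_f\defeq E(f(\bx_{1:k})).
\]
The next proof adapts the bisection argument familiar from the theory of $\rho$-mixing sequences \cite{Ibragimov75}. The penalty ensures that most of the available cutting points are not exceptional.

\begin{lemma}\label{L:moment}
Let $\delta\in(0,1)$, $p>6$ and $M>0$. There are $g\in\setN$ and $C<\infty$ with the following property. For any $k$ and $f:X^k\to[0,1]$, put $c=k+g$ and
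\[
V(I)\defeq\max\big\{0,\ S_f(I)-(\mu_f+\delta)|I|-16|B(I)|+c\big\},
\]
where $B$ is given by Lemma~\ref{L:bad} for these $g$ and $M$. Then $E(V([1,n])^p)\le Cc^{p-6}n^6$ for all $n\ge c$.
\end{lemma}

\begin{proof}
Put $\eta=2^{1/p}-1$ and $D=2^p\eta^{-p/2}$. For all $y,z\ge0$,
\begin{equation}\label{E:elementary}
(y+z)^p\le2(y^p+z^p)+D(yz)^{p/2}.
\end{equation}
Indeed, if $\min(y,z)\le\eta\max(y,z)$ then the first term suffices, and otherwise the second does. Let $R=64D/\delta^2$, and choose $g$ so large that
\begin{equation}\label{E:g}
(16/\delta^2+8M)\,\alpha(g)\le\frac1{2D}.
\end{equation}
Neither choice depends on $k$ or $f$.

We first bound the probability that $V(I)$ is positive, for an interval of length $\ell\ge Rc/4$. Here $c\le\delta\ell/2$ and $E(S_f(I))\le\mu_f\ell$, so $V(I)>0$ implies $S_f(I)-E(S_f(I))>\delta\ell/2$. Two terms of $S_f(I)$ whose starting times differ by at least $c$ have covariance at most $4\alpha(g)$. The variance of $S_f(I)$ is therefore at most $2c\ell+4\alpha(g)\ell^2$. By Chebyshev's inequality,
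\begin{equation}\label{E:q}
\prob(V(I)>0)\le\frac{8c/\ell+16\alpha(g)}{\delta^2}\le q\defeq\frac1{2D}+\frac{16\alpha(g)}{\delta^2}.
\end{equation}

By stationarity, $E(V(I)^p)$ depends only on $|I|$. Denote it by $w(|I|)$. Let $I=[1,n]$ with $n\ge Rc$, and put $W=\max_{\ell\le2n/3}w(\ell)$. We claim that
\begin{equation}\label{E:recursion}
w(n)\le10W.
\end{equation}

Let $J$ be the set of integers in $[n/3,2n/3]$, so that $|J|\ge n/4$. For $t\in J$, put $I_1=[1,t]$ and $I_2=[t+g+1,n]$. Since $n\ge12g$, both lengths lie between $n/4$ and $2n/3$. Fewer than $c$ blocks of length $k$ lie in $I$ but in neither $I_1$ nor $I_2$, and Lemma~\ref{L:bad}(a) gives $|B(I)|\ge|B(I_1)|+|B(I_2)|$. Hence
\[
V(I)\le V(I_1)+V(I_2).
\]
By \eqref{E:q} and the Cauchy--Schwarz inequality, $E(V(I_i)^{p/2})\le(qW)^{1/2}$ for $i=1,2$. Apply \eqref{E:elementary}, and then Lemma~\ref{L:bad}(c) with $F=V(I_1)^{p/2}$ and $G=V(I_2)^{p/2}$. Together with \eqref{E:g}, this yields
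\begin{equation}\label{E:cut}
E\big(V(I)^p\,\ind_{\{t\notin B(I)\}}\big)\le4W+D\big(q+8M\alpha(g)\big)W\le5W.
\end{equation}
If $V(I)>0$, then $16|B(I)|<n+c\le2n$, so $|B(I)|<|J|/2$. Thus, for every outcome,
\[
V(I)^p\le\frac2{|J|}\sum_{t\in J}V(I)^p\,\ind_{\{t\notin B(I)\}}.
\]
Taking expectations and using \eqref{E:cut} proves \eqref{E:recursion}.

For $n<Rc$ we have $V([1,n])\le(R+1)c$. Since $10(2/3)^6<1$, induction on $n$ using \eqref{E:recursion} gives $w(n)\le((R+1)c)^p\max(1,n/c)^6$ for all $n$. We may therefore take $C=(R+1)^p$.
\end{proof}

\begin{thm}\label{T:law}
Let $f_j:X^{k_j}\to[0,1]$ and $n_j\ge k_j$ for $j\in\setN$. If $\sum_j(k_j/n_j)^r<\infty$ for some $r>0$, then
\[
\lim_{j\to\infty}\Big(\frac{S_{f_j}([1,n_j])}{n_j}-\mu_{f_j}\Big)=0\quad a.s.
\]
\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$, and apply Lemma~\ref{L:moment} with $p=r+6$ and $M=32/\delta$. Let $V_j$ be the variable $V([1,n_j])$ formed from $f_j$. Since $k_j/n_j\to0$, we have $n_j\to\infty$, and $k_j+g\le(1+g)k_j\le n_j$ for large $j$. For such $j$, Markov's inequality gives
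\[
\prob(V_j\ge\delta n_j)\le C\delta^{-p}(1+g)^r(k_j/n_j)^r.
\]
By the Borel--Cantelli lemma, almost surely, for all large $j$,
\[
\frac{S_{f_j}([1,n_j])}{n_j}-\mu_{f_j}\le2\delta+\frac{16|B([1,n_j])|}{n_j}.
\]
The rule $B$ does not depend on $j$, so by Lemma~\ref{L:bad}(b) the upper limit of the left-hand side is at most $3\delta$. Letting $\delta\to0$ along a sequence, and repeating the argument for $1-f_j$, proves the theorem. For the last step, note that $S_{f_j}([1,n_j])+S_{1-f_j}([1,n_j])=n_j-k_j+1$.
\end{proof}

\section{Consistency on Mixing Problems}\label{S:main}
We now show that tame likelihood ratios are sufficient for strong consistency. The estimator looks for a parameter value whose block probabilities match the observed frequencies, admitting each $\theta$ only after a delay determined by $N(\theta)$.

\begin{lemma}\label{L:sufficient}
Every mixing problem with tame likelihood ratios has a strongly consistent estimator.
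\end{lemma}

\begin{proof}
We may take $X=\setN$. Let $\mathscr{F}_m$ be the finite collection of pairs $(k,A)$ with $k\le m$ and $A\subseteq\{1,\ldots,m\}^k$. Choose a strictly increasing sequence $n_m\ge2^mm|\mathscr{F}_m|$, and define
\[
e_m(\theta)\defeq\max_{(k,A)\in\mathscr{F}_m}\Big|\frac{S_{\ind_A}([1,n_m])}{n_m}-P_\theta^{(1:k)}(A)\Big|.
\]
List the triples $(m,k,A)$ in order of $m$. The sum of $k/n_m$ over this list is at most $\sum_m2^{-m}$. By Theorem~\ref{T:law}, for every $\theta$,
\begin{equation}\label{E:fit}
e_m(\theta)\to0\quad P_\theta\text{-a.s.}
\end{equation}

We first estimate to a fixed accuracy $\epsilon\le1/4$. Take $N$ from Definition~\ref{D:tame}, and choose $N'(\theta)\ge N(\theta)$ so large that
\[
P_\theta\big(\bx_t\le N'(\theta)\text{ for all }1\le t\le N(\theta)\big)\ge3/4.
\]
Call $\theta$ a \emph{candidate at stage $m$} if $N'(\theta)\le m$ and $e_m(\theta)<1/8$.

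Any two candidates at the same stage are at distance less than $\epsilon$. To see this, suppose that $\theta$ and $\theta'$ are candidates with $d(\theta,\theta')\ge\epsilon$, named so that $k\defeq N(\theta)\ge N(\theta')$. Let
\[
A=\big\{x\in\{1,\ldots,m\}^k:P_{\theta'}^{(1:k)}(x)\le\epsilon P_\theta^{(1:k)}(x)\big\}.
\]
Then $(k,A)\in\mathscr{F}_m$. By \eqref{E:tame} and the choice of $N'$, we have $P_\theta^{(1:k)}(A)\ge3/4-\epsilon\ge1/2$, whereas $P_{\theta'}^{(1:k)}(A)\le\epsilon\le1/4$. Hence $e_m(\theta)+e_m(\theta')\ge1/4$, a contradiction.

For each $i\ge2$ and each value of $\bx_{1:n_m}$, let $z_m^i$ be a candidate at stage $m$ for $\epsilon=2^{-i}$, or a fixed point of $\Theta$ if there is none. By \eqref{E:fit}, the true value is almost surely a candidate at all late stages. Therefore, for every $\theta$ and $i$,
\begin{equation}\label{E:accuracy}
P_\theta\big(d(z_m^i,\theta)<2^{-i}\text{ for all large }m\big)=1.
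\end{equation}

It remains to combine the accuracies. Let $i(m)$ be the largest $i\in[2,m+1]$ such that $d(z_m^j,z_m^{j+1})\le2^{1-j}$ for all $2\le j<i$. Put $\hat\theta_n=z_m^{i(m)}$ for $n_m\le n<n_{m+1}$, and define $\hat\theta_n$ arbitrarily for $n<n_1$. Fix $\theta$ and $J\ge2$. By \eqref{E:accuracy}, $P_\theta$-almost surely, for all large $m$ we have $i(m)\ge J$ and
\[
d(z_m^{i(m)},\theta)\le d(z_m^J,\theta)+\sum_{j\ge J}2^{1-j}\le5\cdot2^{-J}.
\]
As $J$ is arbitrary, $\hat\theta$ is strongly consistent.
\end{proof}

Collecting the lemmas gives our main result.

\begin{thm}\label{T:main}
Let $T$ be an estimation problem that is discrete or mixing. Then the following are equivalent:
\begin{enumerate}
\item $T$ has tame likelihood ratios.
\item $T$ has a consistent estimator.
\item $T$ has a strongly consistent estimator.
\end{enumerate}
\end{thm}

\begin{proof}
$3\implies2$: This is immediate from the definitions.\\
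$2\implies1$: Lemma~\ref{L:necessary}.\\
$1\implies3$: For mixing problems this is Lemma~\ref{L:sufficient}. For discrete problems, Lemma~\ref{L:discrete} gives convergent likelihood ratios, and \cite[Lemma 3.14 and Theorem 3.11]{BH}, applied with any positive prior, give a strongly consistent estimator.
\end{proof}

\begin{cor}
Let $H_0$ and $H_1$ be any two families of stationary, strongly mixing distributions on $X^\setN$. If some sequence of tests between them has error probability tending to $0$ under each member, then some sequence of tests almost surely errs only finitely often under each member.
\end{cor}

\begin{proof}
Lemmas~\ref{L:necessary} and~\ref{L:sufficient} do not use the fact that $d$ separates points. Apply them to $\Theta=H_0\cup H_1$, with distance $0$ within each family and $1$ between the families.
\end{proof}

\section{The Cost of Strong Consistency}\label{S:cost}
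The estimator of Lemma~\ref{L:sufficient} depends on the model and may converge very slowly. In this section we give a second proof that consistency yields strong consistency, using a transformation that needs no knowledge of the model and almost preserves the rate of convergence. We then show that the remaining loss is unavoidable.

\subsection{The Block Median}
The transformation combines subsampling \cite{PolitisRomano} with the metric median of Nemirovsky and Yudin \cite{NY}, in the form given in \cite{HsuSabato}.

\begin{defi}
Let $\hat\theta$ be an estimator and let $\gamma>0$. For $j\ge1$ and $2^j\le n<2^{j+1}$, put $k(n)=\lceil2^jj^{-\gamma}\rceil$. Let $z_1,\ldots,z_L$ be the values of $\hat\theta_{k(n)}$ on all blocks of $k(n)$ consecutive observations within $\bx_{1:2^j}$. Let $r_i$ be the least $r$ such that $d(z_i,z_l)\le r$ for more than $L/2$ indices $l$. The \emph{block median} $\tilde\theta_n$ is the first $z_i$ that minimises $r_i$. We put $\tilde\theta_1=\hat\theta_1$.
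\end{defi}

Note that $k(n)$ is of order $n/(\log n)^\gamma$.

\begin{thm}\label{T:median}
Let $P_\theta$ be stationary and strongly mixing, and let the numbers $a_k\ge0$ satisfy
\[
\liminf_{k\to\infty}P_\theta\big(d(\hat\theta_k,\theta)\le a_k\big)>1/2.
\]
Then, $P_\theta$-almost surely, $d(\tilde\theta_n,\theta)\le3a_{k(n)}$ for all large $n$.

In particular, on a mixing problem the block median of every consistent estimator is strongly consistent. If $\sqrt n\,d(\hat\theta_n,\theta)$ is bounded in $P_\theta$-probability, then $d(\tilde\theta_n,\theta)=O(n^{-1/2}(\log n)^{\gamma/2})$ $P_\theta$-almost surely.
\end{thm}

\begin{proof}
Apply Theorem~\ref{T:law} with $n_j=2^j$, $k_j=k(2^j)$, any $r>1/\gamma$, and $f_j$ the indicator of $d(\hat\theta_{k_j},\theta)\le a_{k_j}$. Almost surely, for all large $j$, more than $2^{j-1}\ge L/2$ of the $z_i$ are within $a\defeq a_{k_j}$ of $\theta$. Each of these has $r_i\le2a$, so more than half of the $z_l$ are within $2a$ of $\tilde\theta_n$. The two majorities share an index, which gives $d(\tilde\theta_n,\theta)\le3a$.

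For a consistent estimator the hypothesis holds for some sequence $a_k\to0$. For the last assertion, take $a_k$ to be a sufficiently large multiple of $k^{-1/2}$. These sequences may depend on $\theta$, as they play no part in the construction.
\end{proof}

Neither this proof nor Section~\ref{S:law} uses the countability of $X$. Theorem~\ref{T:median}, and with it the equivalence of conditions 2 and 3 for mixing problems, therefore also holds for observations in any standard Borel space, with $\Theta$ separable and estimators required to be measurable.

\subsection{Optimality}
Our lower bound uses noise whose past and future are almost uncorrelated, but whose long runs are only polynomially rare.

\begin{lemma}\label{L:noise}
For every $\kappa\ge3$ there is a stationary, strongly mixing binary process $\xi$ such that, for all $m\ge0$,
\begin{equation}\label{E:runs}
\tfrac12(m+1)^{-\kappa}\le\prob(\xi_1=\cdots=\xi_m=1)\le\frac2{m+1},
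\end{equation}
and
\begin{equation}\label{E:rho}
\rho\big(\sigma(\xi_i:i\le0),\sigma(\xi_i:i\ge1)\big)\le\pi\kappa(3/4)^{\kappa-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let the zeros of $\xi$ form a stationary renewal process, in which the distance between consecutive zeros equals $\ell\ge1$ with probability proportional to $\ell^{-\kappa}$. The time since the latest zero is an irreducible, aperiodic Markov chain, so $\xi$ is strongly mixing.

Let $-\mathbf{a}$ be the last zero at or before time $0$, and let $\mathbf{b}+1$ be the first zero after time $0$. Then, for $a,b\ge0$,
\[
p(a,b)\defeq\prob(\mathbf{a}=a,\mathbf{b}=b)=\frac{(a+b+1)^{-\kappa}}Z,\qquad Z=\sum_{\ell\ge1}\ell^{1-\kappa}\in[1,2].
\]
The probability in \eqref{E:runs} is $\prob(\mathbf{b}\ge m)$. It is at least $p(0,m)$ and at most $\sum_{\ell>m}\ell^{-2}\le2/(m+1)$, which proves \eqref{E:runs}.

The remaining distances between zeros are independent of each other and of $(\mathbf{a},\mathbf{b})$. By Lemma~\ref{L:facts}(b), the left-hand side of \eqref{E:rho} thus equals $\rho(\sigma(\mathbf{a}),\sigma(\mathbf{b}))$. The common marginal distribution of $\mathbf{a}$ and $\mathbf{b}$ satisfies
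\[
p(a)=Z^{-1}\sum_{\ell>a}\ell^{-\kappa}\ge\frac{(a+1)^{1-\kappa}}{\kappa Z}.
\]
Let $H$ be the symmetric matrix with entries $H_{ab}=p(a,b)/\sqrt{p(a)p(b)}$. If $a+b\ge1$, then $\sqrt{(a+1)(b+1)}\le(a+b+2)/2\le\frac34(a+b+1)$, and so
\[
0\le H_{ab}\le\frac{\kappa(3/4)^{\kappa-1}}{a+b+1}.
\]
Hilbert's inequality states that the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ on $\ell^2$. Hence the matrix $H'$ obtained from $H$ by replacing $H_{00}$ with $0$ has norm at most $\pi\kappa(3/4)^{\kappa-1}$.

The matrix $H$ represents a conditional expectation. It is a contraction fixing the unit vector $h=(\sqrt{p(a)})_{a\ge0}$, and $\rho(\sigma(\mathbf{a}),\sigma(\mathbf{b}))$ is the supremum of $\|Hy\|$ over unit vectors $y\perp h$. Given such a $y$, choose a unit vector $z=sy+th$ with $z_0=0$. Since $Hy\perp h$,
\[
\|Hy\|^2\le s^2\|Hy\|^2+t^2=\|Hz\|^2=\|H'z\|^2.
\]
This proves \eqref{E:rho}.
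\end{proof}

\begin{thm}\label{T:optimal}
Let $s_n\ge1$ satisfy $s_n=(\log n)^{o(1)}$. There is a mixing problem with compact $\Theta\subset\setR$ on which some estimator satisfies $\sup_\theta E_\theta|\hat\theta_n-\theta|=O(n^{-1/2})$, but no estimator $\tilde\theta$ satisfies
\begin{equation}\label{E:toofast}
|\tilde\theta_n-\theta|=O(s_nn^{-1/2})\quad P_\theta\text{-a.s., for every }\theta.
\end{equation}
\end{thm}

\begin{proof}
Define
\[
m_j=\Big\lceil\log(j+1)\max_{n\le10^j}s_n^2\Big\rceil,\qquad n_j=9^jm_j,\qquad\kappa_j=\max\Big(3,\frac{\log j}{\log(16m_j+1)}\Big).
\]
Then $m_j=j^{o(1)}$, so $\kappa_j\to\infty$, and $n_j\le10^j$ for large $j$. It follows that
\begin{equation}\label{E:scale}
s_{n_j}n_j^{-1/2}=o(3^{-j}).
\end{equation}

Let $\Theta$ consist of the numbers $\theta=\sum_{j\ge1}\theta_j3^{-j}$ with digits $\theta_j\in\{0,1\}$. Let $\xi^1,\xi^2,\ldots$ be independent processes given by Lemma~\ref{L:noise}, with exponents $\kappa_1,\kappa_2,\ldots$. Independently of these, let $K=(K_t)_{t\in\setZ}$ be i.i.d.\ with $\prob(K_t=j)=8\cdot9^{-j}$. Number the visits of $K$ to $j$ by consecutive integers, giving the number $1$ to the first visit after time $0$. If time $t$ is visit number $i$ to $j$, the observation is
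\[
\bx_t=\big(j,\max(\theta_j,\xi^j_i)\big).
\]
Write $G_j(n)$ for the number of visits to $j$ during $[1,n]$.

We first check that the problem is mixing. Given $K$, a shift of time shifts each $\xi^j$ by a fixed amount, so $\bx$ is stationary. Let $A\in\sigma(\bx_t:t\le0)$ and $A'\in\sigma(\bx_t:t>g)$. Then $P_\theta(A|K)$ depends only on $(K_t)_{t\le0}$ and, because each $\xi^j$ is stationary, $P_\theta(A'|K)$ depends only on $(K_t)_{t>g}$. These conditional probabilities are thus independent. Given $K$, the event $A$ is determined by the $\xi^j_i$ with $i\le0$, and $A'$ by those with $i>G_j(g)$. Let $\alpha_j$ denote the mixing coefficients of $\xi^j$. Applying Lemma~\ref{L:facts} conditionally on $K$, with the processes $\xi^j$ for $j>J$ grouped together, gives
\[
\alpha(g)\le\sum_{j\le J}E\big(\alpha_j(G_j(g))\big)+\sup_{j>J}\pi\kappa_j(3/4)^{\kappa_j-1}.
\]
Letting $g\to\infty$ and then $J\to\infty$ shows that $\alpha(g)\to0$.

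Next, let the $j$th digit of $\hat\theta_n$ be $0$ if $(j,0)$ has been observed, and $1$ otherwise. Since $G_j(n)$ is binomial, \eqref{E:runs} shows that this digit is wrong with probability at most
\[
E\Big(\frac2{G_j(n)+1}\Big)\le\frac2{8\cdot9^{-j}(n+1)}\le\frac{9^j}n.
\]
Thus $E_\theta|\hat\theta_n-\theta|\le\sum_j3^{-j}\min(1,9^j/n)=O(n^{-1/2})$. In particular, the $P_\theta$ are distinct.

Finally, suppose that $\tilde\theta$ satisfies \eqref{E:toofast}, and let $W_j$ be the event that the $j$th digit of $\tilde\theta_{n_j}$ is wrong. Points of $\Theta$ with different $j$th digits are at least $3^{-j}/2$ apart. By \eqref{E:scale}, under every $P_\theta$, almost surely only finitely many $W_j$ occur.

Now draw the digits of $\theta$ by fair coin tosses, independently of $K$ and the $\xi^j$. The events $\{\xi^j_1=\cdots=\xi^j_{16m_j}=1\}$ are independent, and by \eqref{E:runs} they have probability at least $1/(2j)$ for large $j$. Given $J$, there is therefore almost surely a first index $j^*\ge J$ for which this event occurs. Let
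\[
U_j=\{j^*=j\text{ and }G_j(n_j)\le16m_j\}.
\]
Since $E(G_j(n_j))=8m_j$ and $K$ is independent of $j^*$, we have $\prob(U_j)\ge\prob(j^*=j)/2$. The event $U_j$ does not involve $\theta$, and on it, changing the digit $\theta_j$ leaves $\bx_{1:n_j}$ unchanged. Hence $\prob(W_j\cap U_j)=\prob(U_j)/2$. The $U_j$ are disjoint, so
\[
\prob\Big(\bigcup_{j\ge J}W_j\Big)\ge\frac14\qquad\text{for every }J.
\]
Thus infinitely many $W_j$ occur with probability at least $1/4$. By Fubini's theorem this contradicts the preceding paragraph.
\end{proof}

\section{Problems That Are Not Mixing}\label{S:fail}
The implications $3\implies2\implies1$ of Theorem~\ref{T:main} hold for all problems. We close by showing that both converses can fail outside its hypotheses. For the first, a single non-ergodic distribution is enough.

\begin{thm}
There is a problem with tame likelihood ratios and no consistent estimator, in which every $P_\theta$ is stationary and all but one are i.i.d.
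\end{thm}

\begin{proof}
Let $\Theta=(0,1)\cup\{2\}$. For $\theta<1$, let $P_\theta$ be i.i.d.\ Bernoulli with parameter $\theta$, and let $P_2=\int_0^1P_\theta\,\mathrm{d}\theta$. If $\hat\theta$ is consistent at every $\theta<1$, then $P_2(\hat\theta_n<1)\to1$ by dominated convergence. So there is no consistent estimator.

Given $\epsilon\in(0,1)$ and $\theta<1$, let $\eta=\epsilon^2/8$, and let $A$ be the event that the mean of $\bx_{1:n}$ is within $\eta$ of $\theta$. Chebyshev's inequality bounds $P_\theta(A^c)$ by $1/(4n\eta^2)$, and gives the same bound for $P_{\theta'}(A)$ when $\theta'<1$ and $|\theta-\theta'|\ge\epsilon$. Under $P_2$ the number of ones is uniform on $\{0,\ldots,n\}$, so $P_2(A)\le2\eta+1/n$. All these bounds are at most $\epsilon^2/2$ once $n$ exceeds a constant depending only on $\epsilon$. Tameness follows from \eqref{E:event}, using $A^c$ for the reversed pair.
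\end{proof}

The last example relies on misleading episodes whose probabilities tend to zero but are not summable, as in \cite{Blackwell}. Making such episodes stationary by means of slowly switching Markov chains is the method of Yao \cite{Yao}. We arrange the construction so that the observations take countably many values and the whole parameter is estimated.

\begin{thm}\label{T:fail}
There are problems with $\Theta=[0,1]$ that have a consistent estimator but no strongly consistent one, of each of the following kinds:
\begin{enumerate}
\item[(a)] under every $P_\theta$, the observations are independent;
\item[(b)] under every $P_\theta$, the observations are a stationary function of an i.i.d.\ sequence, and hence mixing in the sense of ergodic theory.
\end{enumerate}
\end{thm}

\begin{proof}
A \emph{schedule} is a non-empty finite or infinite sequence of pairs $(c_k,q_k)$, where $c_1<c_2<\cdots$ are positive integers and $q_k\in\{0,1/k,\ldots,1\}$. Assign to each finite schedule $w$ its own rational parameter value $\theta_w\in(2/3,1]$. Give every other $\theta$ an infinite schedule with $q_k=\lfloor k\theta\rfloor/k$, in such a way that every increasing sequence $(c_k)$ is used by some $\theta<1/3$.

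A schedule defines a random \emph{tape}. Cell $c_k$ holds $q_k$ and a binary flag, and all other cells are blank. The flags are independent. Flag $k$ equals $1$ with probability $1/k$, except that the last flag of a finite schedule always equals $1$.

Suppose that the non-blank cells of an initial segment of the tape spell the schedule $w$, of length $k$. We \emph{decode} the segment as $\theta_w$ if flag $k$ is $1$, and as $q_k$ otherwise. A blank segment is decoded as $0$. At a value $\theta_w$, all long segments are decoded exactly. At any other $\theta$, a segment with $k$ non-blank cells is decoded to within $1/k$ with probability at least $1-1/k$.

For (a), let $\bx_t$ be the content of cell $t$. Decoding $\bx_{1:n}$ is then consistent.

For (b), at each time $t\in\setZ$ redraw flag $k$ with probability $2^{-c_{k+1}}$, independently over $t$ and $k$. The last flag of a finite schedule stays fixed. Independently, let $K_t$ be i.i.d.\ with $\prob(K_t=c)=2^{-c}$, and let $\bx_t$ consist of $K_t$ and the current content of cell $K_t$. This is a stationary function of i.i.d.\ inputs. With probability at least $1-e^{-\sqrt n}\log_2n$, each of the first $\lfloor\frac12\log_2n\rfloor$ cells is visited during $[1,n]$. Given $K$, the contents of the cells at their first visits after time $0$ have the distribution of the tape. Decoding these first $\lfloor\frac12\log_2n\rfloor$ contents, and answering $0$ if one is missing, is therefore consistent.

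Now let $\hat\theta$ be any consistent estimator for either problem. For each finite schedule $w$ of length $k$, choose $n(w)\ge c_k$ such that
\begin{equation}\label{E:commit}
P_{\theta_w}\big(\hat\theta_{n(w)}\le1/2\big)\le2^{-k}.
\end{equation}
Let $h(c)$ be the maximum of $n(w)$ over the finitely many schedules whose last position is $c$. Take $\theta<1/3$ whose positions satisfy $c_1=1$ and $c_{k+1}=h(c_k)+k$. Let $w_k$ consist of the first $k$ terms of its schedule, and put $n_k=n(w_k)$, so that $n_k\to\infty$.

Alongside $\bx$, drawn from $P_\theta$, construct $\bx^{(k)}$ from the same random inputs, but with flag $k$ fixed at $1$ and all later cells blank. Its distribution is $P_{\theta_{w_k}}$. In case (a), the two sequences agree up to time $n_k$ whenever flag $k$ equals $1$. In case (b), they agree up to time $n_k$ whenever flag $k$ equals $1$ at time $1$, unless during $[1,n_k]$ that flag is redrawn or some $K_t$ is at least $c_{k+1}$. This exception has probability at most $3n_k2^{-c_{k+1}}\le3\cdot2^{-k}$.

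By \eqref{E:commit} and the first Borel--Cantelli lemma, almost surely, for all large $k$ there is no exception and $\hat\theta_{n_k}(\bx^{(k)}_{1:n_k})>1/2$. By the second Borel--Cantelli lemma, infinitely many flags equal $1$ (at time $1$, in case (b)). Hence $\hat\theta_n>1/2$ infinitely often, $P_\theta$-almost surely. Since $\theta<1/3$, the estimator is not strongly consistent.
\end{proof}

\end{document}
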